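# Zeroth-order Riemannian Optimization without Curvature Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order Riemannian methods reach an $\epsilon$-stationary point on a $d$-dimensional submanifold of $\mathbb R^n$ with $O(d/\epsilon^2)$ function evaluations, whatever the value of $n$. The constant in this bound depends on how the manifold bends. We determine the cost when nothing is assumed about the bending. Suppose the objective has initial gap $\Delta$ and an $L$-Lipschitz Euclidean gradient whose norm is at most $G$ on the manifold. We give a method that evaluates it only on the manifold and, apart from a start-up term, needs
$$O\Big(\min\Big\{\sqrt{nd},\ \frac{dG}{\epsilon}\Big\}\,\frac{L\Delta}{\epsilon^2}\Big)$$
evaluations on every closed submanifold. In an explicit range of parameters, we prove that no randomized method improves on this by more than an absolute constant, even on compact manifolds. The relevant dimension is therefore the geometric mean of the intrinsic and ambient dimensions. A bound free of both $n$ and curvature exists, but its order is $d/\epsilon^3$.

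## 1 Introduction

We study the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal M, \tag{1.1}$$
where $\mathcal M$ is a known $d$-dimensional submanifold of $\mathbb R^n$. The function $f$ is smooth in the ambient space, but only its values at points of $\mathcal M$ can be observed. The goal is an $\epsilon$-stationary point, that is, $x\in\mathcal M$ with $\|\mathrm{grad}f(x)\|\le\epsilon$.

Li, Balasubramanian and Ma [LBM20] estimate $\mathrm{grad}f$ by finite differences along Gaussian tangent directions. With exact evaluations, their method needs $O(dL_g\Delta/\epsilon^2)$ oracle calls, so the intrinsic dimension replaces the ambient one. Here $L_g$ is the smoothness constant of $f$ composed with a retraction. It is finite when $\mathcal M$ is compact and $\nabla f$ is $L$-Lipschitz [BAC19]. However, it contains the curvature of the embedding, and it cannot be bounded in terms of $f$ alone. This suggests a question.

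> *If only the dimension of $\mathcal M$ is restricted, does a small intrinsic dimension still reduce the number of evaluations, and by how much?*

The question does not arise when $\nabla f$ is available, because projected gradient descent needs $O(L\Delta/\epsilon^2)$ gradients on any closed submanifold. It uses the normal component of $\nabla f$ to anticipate the effect of bending. Tangent finite differences do not measure that component.

### 1.1 Related Works

The closest guarantees are those of [LBM20] and of Taminiau, Massart and Grapiglia [TMG26]. The latter method need not know $L_g$, but its complexity is still proportional to $dL_g$. Other work treats averaging [LBM23], acceleration [HPWJ24], nonsmooth objectives [SSS25] and incomplete metrics [MH26]. Those bounds also involve retraction constants or curvature.

If $f$ can be evaluated off the manifold, coordinate differences and projected gradient descent give the curvature-free bound $O(nL\Delta/\epsilon^2)$. We know of no better one. Hough and Roberts [HR21] use only feasible evaluations and projections, but require a convex feasible set.

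Our algorithm learns the Euclidean gradient from one-dimensional measurements across iterations, as SEGA [HMR18] does. Its two update rules come from online regression with a drifting target: the projected update of Herbster and Warmuth [HW01], and a Kalman recursion of the kind analyzed by Moroshko and Crammer [MC13]. The latter authors control a log-determinant through the largest eigenvalue. We use the trace, which produces the factor $\sqrt n$.

Lower bounds that hide a long descending path appear in [Vav93, CDHS20]. Zeroth-order lower bounds in Euclidean space are studied in [PTJ26, XY26]. Our construction also hides a path, and it uses the tree codes of Schulman [Sch96].

### 1.2 Motivating Applications

The black-box attacks in [LBM20] are run on a sphere of small radius $R$. There, even a linear function with gradient norm $G$ has $L_g\ge G/R$ for every retraction. Our bound on spheres is $O(dL\Delta/\epsilon^2+d\log(2G/\epsilon))$ for every radius. The same bound holds on Stiefel manifolds, where $n\le4d$.

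The same paper proposes keeping adversarial examples on a manifold of natural images. In that setting $d\ll n$, and a useful curvature bound is hard to justify. Our results identify the worst-case cost in this situation, provided one can project onto the manifold.

### 1.3 Main Contributions

Throughout, let
$$\kappa=\min\{n/d,\ G^2/\epsilon^2\},\qquad S=L\Delta/\epsilon^2 .$$

1. In Section 2 we analyze an estimator that tracks the Euclidean gradient from measurements along tangent directions and chords of $\mathcal M$.
2. In Section 3 we use it to solve (1.1) with $O\big(d\sqrt\kappa\,S+d\kappa\log\frac{2G^2}{\kappa\epsilon^2}\big)$ evaluations (Theorem 3.1). We also treat noisy evaluations (Corollary 3.1).
3. In Section 4 we prove the lower bound $\Omega(d\sqrt\kappa\,S)$ for randomized algorithms, in the range stated in Theorem 4.1. The proof also separates Riemannian from Euclidean gradient oracles (Remark 4.2).

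| Method | Queries only on $\mathcal M$ | Curvature-free | Oracle complexity |
|---|---|---|---|
| [LBM20], [TMG26] | yes | no | $O(dL_g\Delta/\epsilon^2)$ |
| Coordinate differences | no | yes | $O(nS)$ |
| Theorem 3.1 | yes | yes | $O(\min\{\sqrt{nd},\,dG/\epsilon\}\,S)$ |
| Any method (Theorem 4.1) | yes | yes | $\Omega(\min\{\sqrt{nd},\,dG/\epsilon\}\,S)$ |

*Table 1: Leading terms with exact evaluations. The first row remains the better bound when $L_g/L$ is below $\sqrt\kappa$.*

## 2 Preliminaries and Methodology

### 2.1 Basics of the Problem

Let $P_x$ be the orthogonal projection onto $T_x\mathcal M$, so that $\mathrm{grad}f(x)=P_x\nabla f(x)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 2.1.** $\mathcal M$ is a smooth embedded submanifold of dimension $d\ge1$, without boundary, and is closed in $\mathbb R^n$. The gradient of $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz, $\|\nabla f\|\le G$ on $\mathcal M$, and $f(x_0)-\inf_{\mathcal M}f\le\Delta$ for a given $x_0\in\mathcal M$.

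We assume $\epsilon\le G$, since otherwise every point is $\epsilon$-stationary. Only evaluations of $f$ are counted.

Let $\Pi$ be a measurable choice of nearest point in $\mathcal M$. If $x\in\mathcal M$, $y=\Pi(x-g/\rho)$ and $s=y-x$, then
$$\langle g,s\rangle\le-\tfrac\rho2\|s\|^2,\qquad P_y(g+\rho s)=0. \tag{2.1}$$
The first relation compares $y$ with the candidate $x$, and the second is first-order optimality. Also, for $u\in T_y\mathcal M$ we have $\mathrm{dist}(y+\mu u,\mathcal M)=o(\mu)$. Hence
$$(\Pi(y+\mu u)-y)/\mu\to u\quad\text{as }\mu\to0. \tag{2.2}$$

### 2.2 The Zeroth-order Gradient Tracker

**Definition 2.1 (Tracker).** Put $\theta=10^{-4}/d$. The tracker stores $g\in\mathbb R^n$, initially zero, and a matrix $\Sigma\succ0$. It has two operations. For $u\in\mathbb R^n$ and $z\in\mathbb R$, `Observe`$(u,z)$ computes
$$e=z-\langle g,u\rangle,\qquad h=u^\top\Sigma u,\qquad g\leftarrow g+\frac{e}{1+h}\,\Sigma u .$$
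The operation `Move` signals that the vector being tracked has changed. There are two types.

- **Type I**, used if $n/d\le G^2/\epsilon^2$. Initially $\Sigma=\frac{G^2}{n\epsilon^2}I$. `Observe` ends with $\Sigma^{-1}\leftarrow\Sigma^{-1}+uu^\top$, and `Move` sets $\Sigma\leftarrow\Sigma+I/\sqrt{nd}$.
- **Type II**, used otherwise. Here $\Sigma=\theta I$ always. `Observe` ends by projecting $g$ onto the ball $\{\|g\|\le G\}$, and `Move` does nothing.

**Proposition 2.1.** Consider any finite sequence of operations, $V$ of which are moves. Let $a$ be a vector with $\|a\|\le G$ that changes only at the moves, by increments $\delta_1,\dots,\delta_V$. For each observation put $\nu=z-\langle a,u\rangle$. Then, summing over observations,
$$\sum\frac{e^2}{1+h}\le\sum\nu^2+E_1,\qquad \sum\log(1+h)\le\theta\sum\|u\|^2+E_2,$$
where

- for Type I, $E_1=n\epsilon^2+\sqrt{nd}\sum_i\|\delta_i\|^2$ and $E_2=n\log\frac{G^2}{\theta n\epsilon^2}+2500\sqrt{nd}\,V$;
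- for Type II, $E_1=\theta^{-1}\big(G^2+4G\sum_i\|\delta_i\|\big)$ and $E_2=0$.

*Proof.* Write $A=\Sigma^{-1}$ and $\Phi=\|a-g\|_A^2=(a-g)^\top A(a-g)$. As a function of $a$, the quadratic $\|a-g\|_A^2+(z-\langle a,u\rangle)^2$ has minimizer $g^+=g+e\Sigma u/(1+h)$ and minimum $e^2/(1+h)$. Therefore
$$\|a-g^+\|^2_{A+uu^\top}=\Phi+\nu^2-\frac{e^2}{1+h}.$$
Omitting $uu^\top$ and then projecting, as in Type II, can only decrease the left side.

For Type II, $\Phi\le G^2/\theta$ initially, and move $i$ increases $\Phi$ by at most $4G\|\delta_i\|/\theta$. Telescoping gives the first inequality. The second follows from $h=\theta\|u\|^2$.

For Type I, put $\tau=1/\sqrt{nd}$. Initially $\Phi\le n\epsilon^2$. The Cauchy–Schwarz inequality in an eigenbasis of $\Sigma$ gives
$$\|a+\delta_i-g\|^2_{(\Sigma+\tau I)^{-1}}\le\|a-g\|_A^2+\|\delta_i\|^2/\tau,$$
and the first inequality follows.

For the second, consider $\Gamma=\log\det A-\theta\,\mathrm{Tr}A$. An observation changes $\Gamma$ by $\log(1+h)-\theta\|u\|^2$. A move replaces each eigenvalue $\alpha$ of $A$ by $\alpha/(1+\tau\alpha)$. Put $t=\alpha/\sqrt{1+\tau\alpha}$. Since $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$, this eigenvalue lowers $\Gamma$ by
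$$\log(1+\tau\alpha)-\frac{\theta\tau\alpha^2}{1+\tau\alpha}\le\tau(t-\theta t^2)\le\frac{\tau}{4\theta}.$$
So a move lowers $\Gamma$ by at most $2500\sqrt{nd}$. Finally, $\Gamma\le n\log(1/\theta)-n$ always. Initially $\Gamma\ge n\log(n\epsilon^2/G^2)-n$, because $\theta n\epsilon^2/G^2\le1$. Telescoping completes the proof. ∎

## 3 Curvature-free Zeroth-order Riemannian Optimization Algorithms

### 3.1 Exact Function Evaluations

The method proposes a projected step with the tracked gradient. If the step is long, it tests the predicted decrease. If the step is short, the tracker predicts stationarity, and the method tests this with the Gaussian tangent difference of [LBM20]. A failed test is a large prediction error, and Proposition 2.1 limits how often that occurs.

> **Algorithm 1: Zeroth-Order Tracked Projected Gradient (`ZO-TPG`)**
>
> **Input:** $x_0\in\mathcal M$, $L$, $G$, $\epsilon$, $N$. Set $\rho=100L$ and initialize the tracker.
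>
> **For** $k=0,\dots,N-1$:
>
> 1. Set $y_k=\Pi(x_k-g/\rho)$, $s_k=y_k-x_k$ and $x_{k+1}=x_k$.
> 2. If $\rho\|s_k\|\le\epsilon/4$, take a *tangent step*. Draw $u\sim\mathcal N(0,P_{y_k})$. Starting from $\mu=1$, halve $\mu$ until $w=(\Pi(y_k+\mu u)-y_k)/\mu$ satisfies $G\|w-u\|+\frac{L\mu}2\|w\|^2\le\epsilon/400$. Call `Observe`$(u,z)$ with $z=(f(y_k+\mu w)-f(y_k))/\mu$.
> 3. Otherwise compute $D=f(y_k)-f(x_k)$.
>    - If $D\le-\frac\rho4\|s_k\|^2$, *accept*: set $x_{k+1}=y_k$ and call `Move`.
>    - If not, *reject*: call `Observe`$(\beta s_k,\beta D)$ with $\beta=\epsilon/(\rho\|s_k\|^2)$.
>
> **Output:** $y_k$ for a uniformly random $k\in\{0,\dots,N-1\}$.

The halving stops by (2.2) and does not use the oracle. Each iteration makes at most two evaluations, both on $\mathcal M$.

**Theorem 3.1.** Let Assumption 2.1 hold, and put
$$N_*=d\sqrt\kappa\,S+d\kappa\log\frac{2G^2}{\kappa\epsilon^2}.$$
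If $N\ge CN_*$, the output of Algorithm 1 is $\epsilon$-stationary with probability at least $0.9$.

*Proof.* Let $\mathbb E_k$ denote expectation given the history before iteration $k$. We use only two properties of the measurements:
$$|D-\langle\nabla f(x_k),s_k\rangle|\le L\|s_k\|^2, \tag{3.1}$$
$$\mathbb E_k\big(z-\langle\nabla f(y_k),u\rangle\big)^2\le(\epsilon/200)^2\quad\text{in tangent steps}. \tag{3.2}$$
They follow from smoothness and the choice of $\mu$. We apply Proposition 2.1 with $a=\nabla f(x_k)$.

*Accepted steps.* By (3.1), $f(y_k)-f(x_k)\le D+\frac32L\|s_k\|^2\le-20L\|s_k\|^2$. Also $\|s_k\|>\epsilon/(400L)$, and $a$ changes by at most $L\|s_k\|$. Hence
$$V\le8000S,\qquad\sum\|\delta_i\|^2\le L\Delta/20,\qquad\sum\|\delta_i\|\le20L\Delta/\epsilon .$$
For both types of tracker, this gives $V+E_1/\epsilon^2+E_2\le CN_*$.

*Rejected steps.* Here $\|u\|<4$, and (3.1) gives $|\nu|\le\epsilon/100$. By (2.1), $e=\beta(D-\langle g,s_k\rangle)>\epsilon/4$.

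*Tangent steps.* Here $\mathbb E_k\|u\|^2=d$ and $(\mathbb E_k\nu^2)^{1/2}\le\epsilon/200+L\|s_k\|\le\epsilon/100$. Suppose that $y_k$ is not $\epsilon$-stationary. By (2.1), $\|P_{y_k}g\|\le\epsilon/4$. Thus $\langle\nabla f(y_k)-g,u\rangle$ is a centered Gaussian with standard deviation at least $3\epsilon/4$, and its absolute value exceeds $0.3\epsilon$ with probability at least $0.68$. By (3.2), it is within $0.05\epsilon$ of $e$ with probability at least $0.99$. So $|e|\ge\epsilon/4$ with conditional probability at least $1/2$.

Let $N_1$ count the observations with $|e|\ge\epsilon/4$. Considering $h\le1$ and $h>1$ separately shows that each of them satisfies
$$1\le\frac{32}{\epsilon^2}\,\frac{e^2}{1+h}+2\log(1+h).$$
Proposition 2.1 now gives
$$\mathbb EN_1\le32\cdot10^{-4}N+2\theta\cdot16dN+CN_*=0.0064N+CN_*.$$
The expected number of indices $k$ for which $y_k$ is not $\epsilon$-stationary is at most $\mathbb EV+2\,\mathbb EN_1\le0.013N+CN_*$. Dividing by $N$ proves the theorem. ∎

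**Remark 3.1.** Curvature affects the size of $\mu$ and the work of computing $\Pi$. The theorem shows that it does not affect the bound on oracle calls.

### 3.2 Stochastic Function Evaluations

Now let $f=\mathbb EF(\cdot,\xi)$, where each sample $\xi$ can be evaluated at two points.

**Corollary 3.1.** In addition to Assumption 2.1, suppose that $\nabla F(\cdot,\xi)$ is $L$-Lipschitz, and that $\mathbb E\nabla F=\nabla f$ and $\mathbb E\|\nabla F-\nabla f\|^2\le\sigma^2$ on $\mathcal M$. Then $O\big((1+\sigma^2/\epsilon^2)N_*\log(2+N_*)\big)$ evaluations on $\mathcal M$ yield an $\epsilon$-stationary point with probability at least $0.8$.

*Proof.* Take $N=\lceil CN_*\rceil$. Let $\bar F$ average $1+\lceil(1600\sigma/\epsilon)^2\rceil$ fresh samples, so that $\nabla\bar F-\nabla f$ has root mean square at most $\epsilon/1600$ on $\mathcal M$.

Compute $z$ from $\bar F$. Since $\epsilon\le G$, its root mean square error is at most $\frac{\epsilon}{1600}+(1+\frac1{1600})\frac\epsilon{400}$. So (3.2) holds.

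In Step 3 we have $L\|s_k\|/2\ge\epsilon/800$, so $\bar F(y_k)-\bar F(x_k)$ satisfies (3.1) with probability at least $3/4$. Let $D$ be the median of $\lceil8\log(10N)\rceil$ independent copies. By Hoeffding's inequality, (3.1) fails with probability at most $1/(10N)$.

The proof of Theorem 3.1 applies to the run in which every failing $D$ is replaced by the exact difference. That run coincides with the actual one with probability at least $0.9$. ∎

## 4 A Matching Lower Bound

**Theorem 4.1.** There are absolute constants $c,C$ with the following property. Suppose that
$$d\ge C,\qquad\kappa\ge C,\qquad C\sqrt\kappa\le S\le\sqrt\kappa\,n/\log n .$$
Then there are a submanifold $\mathcal M\subset\mathbb R^n$, diffeomorphic to $\mathbb S^2\times\mathbb S^2\times\mathbb S^{d-4}$, and a point $x_0\in\mathcal M$ such that the following holds. For every randomized algorithm making at most $c\,d\sqrt\kappa\,S$ exact evaluations on $\mathcal M$, there is an $f$ satisfying Assumption 2.1 for which the output is $\epsilon$-stationary with probability at most $0.1$.

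We first build a manifold, called a *lock*, on which finding a stationary point of a linear function of norm $O(\sqrt K\epsilon)$ costs $\Omega(dK)$ evaluations. We then place a tiny lock at each vertex of a tree, so that it must be solved to learn which edge descends. Smoothness allows locks at distance $O(\sqrt K\epsilon/L)$ to carry independent linear functions. Travelling this distance uses only $O(\sqrt K\epsilon^2/L)$ of the gap, so about $S/\sqrt K$ locks must be solved.

The main difficulty is to leave no other stationary point, including saddles and maxima. Lemma 4.1 handles this at both levels.

### 4.1 From Trees to Manifolds

Fix $\gamma=1/400$. Let $\phi$ be a smooth function and $\Psi$ a smooth vector-valued map on a compact manifold. For a tangent vector $X$, write $X\phi$ and $X\Psi$ for the directional derivatives. Call a point *steep* for $(\phi,\Psi)$ if $X\phi>\gamma\|X\Psi\|$ for some $X$ there, and *flat* otherwise. If $\Psi$ is an embedding and $\phi=f\circ\Psi$, the flat points are exactly the $\gamma$-stationary points.

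Fix any Riemannian metric. The *margin* $\max_{\|X\|\le1}(X\phi-\gamma\|X\Psi\|)$ is positive exactly at steep points. It is continuous in the point and in $\phi\in C^1$.

Let $\mathcal T$ be a finite rooted tree, viewed as a metric space with unit edges, and let $v^-$ denote the parent of $v$. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,1)$ and $\chi(t)+\chi(1-t)=1$. The functions
$$\lambda_v(x)=1-\chi(3\,\mathrm{dist}(x,v)-1),$$
indexed by the vertices, sum to one on $\mathcal T$.

We next map $\mathbb S^2$ onto $\mathcal T$. Write $y=(\bar y,y_3)\in\mathbb S^2$, with $\bar y$ in the closed unit disc. For each non-root vertex $v$, choose a unit vector $n_v\in\mathbb R^2$ and numbers $0<c_v<c_v'<1$. Working down from the root, arrange that the caps $\{\langle n_v,\cdot\rangle\ge c_v\}$ of the disc are disjoint for siblings. If $v^-$ is not the root, also require the cap of $v$ to lie in $\{\langle n_{v^-},\cdot\rangle>c'_{v^-}\}$. Set
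$$\pi_v(y)=\chi\Big(\frac{\langle n_v,\bar y\rangle-c_v}{c_v'-c_v}\Big).$$
There is a unique $\pi(y)\in\mathcal T$ whose path from the root covers the fraction $\pi_v(y)$ of each edge $v^-v$. A function on $\mathcal T$ that is smooth on every closed edge pulls back to a smooth function on $\mathbb S^2$. Write $|X\pi|=\sum_v|X\pi_v|$, where at most one term is nonzero.

Put $z_v=c_v'n_v$ and $z_{\rm root}=0$. Then $\pi(y)=v$ when $\bar y=z_v$, and the following holds.

**(P)** If $\pi(y)$ is interior to an edge, moving $\bar y$ in the direction $\bar y-z_v$ moves $\pi(y)$ away from $v$ at positive speed.

Indeed, on the edge $u^-u$ we have $c_u<\langle n_u,\bar y\rangle<c_u'$. The number $\langle n_u,z_v\rangle$ is at least $c_u'$ if $v$ is in the subtree of $u$, and at most $c_u$ otherwise.

Finally, choose $\eta>0$ with $\|z_v\|^2<1-4\eta^2$ for all $v$. Choose a smooth $\zeta:\mathbb S^2\to[-1,1]$ equal to $1$ for $y_3\le-\eta$ and to $-1$ for $y_3\ge\eta$.

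**Lemma 4.1.** Let $W$ be a compact manifold and $\Omega$ a compact metric space. Suppose the following are given.

1. For each $\omega\in\Omega$, a leaf $v_\omega$, locally constant in $\omega$, and a function $F_\omega$ on $\mathcal T$, continuous in $\omega$. It is affine on edges and drops by at least $1$ along every edge traversed towards $v_\omega$.
2. A smooth vector-valued map $\Theta$ on $\mathbb S^2$ with $\|X\Theta\|\le30|X\pi|$ wherever $|y_3|\ge\eta$.
3. For each vertex $v$, a smooth map $\Psi_v$ from $W$ into a fixed Euclidean space, and smooth functions $\phi_{v,\omega}$ on $W$ that are $C^1$-continuous in $\omega$. If $v$ is not a leaf and $(\phi_{v,\omega},\Psi_v)$ and $(\phi_{v,\omega'},\Psi_v)$ have a common flat point, then the paths from $v$ to $v_\omega$ and $v_{\omega'}$ begin with the same edge.

Then for every sufficiently small $\delta>0$ there is a smooth function $H$ on $\mathbb S^2\times W$, independent of $\omega$, such that every flat point $(y,w)$ of
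$$\phi_\omega=\zeta\cdot(F_\omega\circ\pi)+\delta\sum_v(\lambda_v\circ\pi)\,\phi_{v,\omega}+H,\qquad
\Psi=\Big(\Theta,\ \delta\sum_v(\lambda_v\circ\pi)\,\Psi_v,\ H\Big)$$
satisfies $\mathrm{dist}(\pi(y),v_\omega)\le1/3$. Moreover, $H\le\min H+1$ where $y_3=-1$.

*Proof.* Let $v$ be a non-leaf vertex and $v'$ a neighbor. Let $W_{vv'}$ be the set of points that are flat for $(\phi_{v,\omega},\Psi_v)$ for some $\omega$ whose path from $v$ begins with $vv'$. These sets are compact, and for fixed $v$ they are disjoint by hypothesis 3. Choose open sets $O_{vv'}\supset W_{vv'}$ and smooth functions $\chi_{vv'}$ on $W$ that equal $1$ on $O_{vv'}$ and $0$ on every other $O_{vv''}$. For a leaf $v$, take $O_{vv^-}=W$ and $\chi_{vv^-}=1$. Define
$$H=RH_0+\frac{\delta^2}2\,\zeta(y)\sum_v\lambda_v(\pi(y))\sum_{v'}\chi_{vv'}(w)\|\bar y-z_{v'}\|^2,\qquad H_0=\chi\Big(\frac12+\frac{y_3}{4\eta}\Big).$$
The last assertion of the lemma holds for small $\delta$. Below, $O(\cdot)$ may depend on the given data, but not on $R$, $\delta\le1$, $\omega$ or the point.

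*Case 1: $|y_3|\le\eta$.* Take the unit vector $X$ along which $y_3$ increases fastest. Then $XH_0$ is bounded away from zero, and
$$X\phi_\omega-\gamma\|X\Psi\|\ge(1-\gamma)R\,XH_0-O(1).$$
Fix $R$ large enough that this is positive.

From now on $|y_3|>\eta$, so $\bar y$ is a local coordinate. For a vertex $u$, let $X_u$ be the tangent vector that fixes $w$ and satisfies $X_u\bar y=\zeta(y)(\bar y-z_u)$. Then $X_uy_3=\langle\bar y,\bar y-z_u\rangle/|y_3|$, which is positive when $|y_3|\le2\eta$. Hence $X_uH_0\ge0$ throughout this region.

*Case 2: $\pi(y)$ has distance at least $1/3$ from every vertex.* Take $X=X_{v_\omega}$. By (P) and compactness, $|X\pi|$ is bounded away from zero. Also $X(\zeta\cdot F_\omega\circ\pi)\ge|X\pi|$. Therefore
$$X\phi_\omega-\gamma\|X\Psi\|\ge(1-30\gamma)|X\pi|-O(\delta)>0 .$$

In the remaining cases $\mathrm{dist}(\pi(y),v)<1/3$ for some $v\ne v_\omega$. Let $v'$ be the neighbor of $v$ towards $v_\omega$.

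*Case 3: $w\notin O_{vv'}$.* The margin of $(\phi_{v,\omega},\Psi_v)$ at $w$ is positive. By compactness it exceeds some $\eta_0>0$ independent of $(w,\omega)$. A vector tangent to $W$ therefore gives $X\phi_\omega-\gamma\|X\Psi\|\ge\delta\eta_0-O(\delta^2)>0$.

*Case 4: $w\in O_{vv'}$.* Take $X=X_{v'}$. All the functions $\lambda_u\circ\pi$ are locally constant, so
$$XH=R\,XH_0+\delta^2\|\bar y-z_{v'}\|^2>0 .$$
Near $v$, moving away from $v'$ means moving away from $v_\omega$. Thus (P) gives
$$X\phi_\omega-\gamma\|X\Psi\|\ge(1-30\gamma)|X\pi|+(1-\gamma)XH>0 .\qquad∎$$

### 4.2 A Hard Linear Problem

We need the following form of the tree codes of [Sch96]. A proof is included in Appendix A.

**Lemma 4.2.** Let $k\ge1$ and $r\ge45k$. The non-root vertices of a finite complete $2^k$-ary tree can be labeled by unit vectors $b_v\in\mathbb R^r$ so that:

1. any two labels are equal or at distance at least $1$;
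2. two descending paths of length $l$ that leave a vertex by different edges have different labels at more than $l/2$ levels.

Put $r=d-5$ and $k=\lfloor r/45\rfloor$. For an integer $K\ge1$ put $m=rK$, and label the complete $2^k$-ary tree of depth $K$ by Lemma 4.2. Write $v|i$ for the ancestor of $v$ at depth $i$. For a vertex $v$ of depth $j$ and $a=(a_1,\dots,a_K)\in(\mathbb R^r)^K$, define
$$\ell_v(a)=\sum_{i=1}^j\frac{\langle a_i,b_{v|i}\rangle}{j-i+1}.$$
Note that $\|\ell_v\|^2\le\sum_i i^{-2}<1.65$. For a leaf $s$, let $b(s)=(b_{s|1},\dots,b_{s|K})$ and
$$A_s=\{\xi\in\mathbb R^m:\ \|\xi_i\|\le1/8\ \text{ and }\ |\ell_{s|i}(\xi)|\le1/32\ \text{ for }1\le i\le K\}.$$
Call $(s,a)$ *admissible* if $a-b(s)\in A_s$. Put $\tilde a=(\sqrt K,a)$ and $a^*=(\tilde a,\tilde a,1)$. For admissible pairs, $\|a^*\|\le C\sqrt K$.

**Lemma 4.3.** There is a smooth map $\Psi^*:\mathbb S^2\times\mathbb S^{r+1}\to\mathbb R^{2m+3}$ with the following property. If $(s,a)$ and $(s',a')$ are admissible, and $(\langle a^*,\Psi^*\rangle,\Psi^*)$ and $(\langle (a')^*,\Psi^*\rangle,\Psi^*)$ have a common flat point, then $s=s'$.

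*Proof.* For $v$ of depth $j$, put
$$t_v(a)=16\Big(\sum_{i=1}^j\frac1i-\ell_v(a)\Big)-\frac32=\langle\tilde a,E_v\rangle .$$
The vector $E_v$ does not depend on $a$. Since $(\sum_{i\le j}1/i)^2\le1.65K$, we have $\|E_v\|\le30$.

Let $(s,a)$ be admissible. Then $t_{s|j}(a)\in[-2,-1]$. Suppose that $v\ne s|j$, and that the two vertices separated $l$ levels earlier. Each nonzero difference $D_i=b_{s|i}-b_{v|i}$ satisfies
$$\langle a_i,D_i\rangle\ge\|D_i\|^2/2-\|D_i\|/8\ge3/8 .$$
There are at least $l/2$ such differences, each with weight at least $1/l$. So $t_v(a)\ge t_{s|j}(a)+3\ge1$. In summary, $t_v(a)\le-1$ on the path to $s$, and $t_v(a)\ge1$ off it.

We apply Lemma 4.1 with $\Omega$ the set of admissible pairs $\omega=(s,a)$, with $v_\omega=s$, and with $W=\mathbb S^{r+1}$. Define $p$ affinely on edges by $p({\rm root})=0$ and $p(v)=p(v^-)+E_v$. Then $F_\omega=\langle\tilde a,p\rangle$ and $\Theta=\zeta\cdot(p\circ\pi)$ satisfy hypotheses 1 and 2.

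For $v$ of depth $j<K$, let $\Lambda_v:\mathbb R^{r+2}\to\mathbb R^{m+1}$ be the linear map such that
$$\Lambda_v^\top\tilde a=(1,t_v(a),a_{j+1})\quad\text{for all }a .$$
Its norm is at most $32$. For leaves put $\Lambda_v=0$. Set $\Psi_v(w)=\Lambda_vw$ and $\phi_{v,\omega}=\langle\tilde a,\Psi_v\rangle$.

To check hypothesis 3, let $w$ be flat at a non-leaf $v$ for both $(s,a)$ and $(s',a')$. Then $\vartheta=\Lambda_v^\top\tilde a$ and $\vartheta'=\Lambda_v^\top\tilde a'$ lie within $32\gamma<0.1$ of the line $\mathbb Rw$. Both have first coordinate $1$, so
$$\|\vartheta-\alpha\vartheta'\|\le2/9\quad\text{for some }\alpha\in[9/11,11/9].$$
Hence $t_v(a)$ and $t_v(a')$ have the same sign. If it is positive, both paths lead to $v^-$. If it is negative, both lead to children of $v$, and
$$\|a_{j+1}-a'_{j+1}\|\le\tfrac29+\tfrac29\cdot\tfrac98<\tfrac12 .$$
The labels of these children are then less than $3/4$ apart, so the children coincide by Lemma 4.2.

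Let $\Psi^*$ be the map given by Lemma 4.1. Then $\phi_\omega=\langle a^*,\Psi^*\rangle$. Since $\pi(y)$ cannot be within $1/3$ of two different leaves, the claim follows. ∎

Fix a leaf $o$, and let $B$ be the power of two in $[m,2m)$. The next lemma, proved in Appendix B, says that even a short summary of $s$ is hard to learn.

**Lemma 4.4.** There is an absolute constant $c_0\in(0,1/60]$ such that the following holds for $d\ge C$. There are a distribution $\mathcal P$ on admissible pairs $(s,a)$ with $s\ne o$, and a map $J$ from leaves to $\{1,\dots,B\}$, such that every procedure making at most $q=\lfloor c_0m\rfloor$ adaptive exact linear measurements of $a$ outputs $J(s)$ with probability at most $3/B$.

### 4.3 Chaining the Linear Problems

Now let $\mathcal T$ be the complete $B$-ary tree of depth $T\ge1$. An instance is a sequence $\omega=(s^t,a^t)_{0\le t<T}$ of admissible pairs with $s^t\ne o$. It defines a path $v_0,\dots,v_T$ from the root, in which $v_{t+1}$ is child number $J(s^t)$ of $v_t$.

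Attach $(s^t,a^t)$ to $v_t$ for $t<T$, and attach $(o,b(o))$ to every other vertex. Let $a_v^*$ be the vector $a^*$ of the pair attached to $v$, and put $F_\omega=\mathrm{dist}(\cdot,v_T)$. The following lemma is proved in Appendix C.

**Lemma 4.5.** There is a map $p:\mathcal T\to\mathbb R^{n_1}$ with $n_1\le C(B+T\log B)$, affine on edges and with speed at most $2$, for which the following holds. For each $\omega$ there is a function $\hat f_\omega$ on $\mathbb R^{n_1}\times\mathbb R\times\mathbb R^{2m+3}$ with $C\sqrt K$-Lipschitz gradient such that, for $x\in\mathcal T$, $|\tau|\le T$ and $\|z\|\le1$,
$$\hat f_\omega(p(x),\tau,z)=\frac\tau TF_\omega(x)+\sum_v\lambda_v(x)\langle a_v^*,z\rangle,\qquad\|\nabla\hat f_\omega(p(x),\tau,z)\|\le C\sqrt K .$$

*Proof of Theorem 4.1.*

**The manifold.** Apply Lemma 4.1 with
$$W=\mathbb S^2\times\mathbb S^{r+1},\quad v_\omega=v_T,\quad\Theta=(p\circ\pi,\,T\zeta),\quad\Psi_v=\Psi^*,\quad\phi_{v,\omega}=\langle a_v^*,\Psi^*\rangle .$$
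Hypothesis 3 follows from Lemma 4.3, because a flat point determines the leaf $s$ attached to a non-leaf vertex $v$. The path to $v_T$ leads to the parent if $s=o$, and to child $J(s)$ otherwise.

We obtain $\Psi=(p\circ\pi,T\zeta,\delta\Psi^*,H)$. Take $\delta$ so small that $\delta\|\Psi^*\|\le1$ and $\delta|\phi_{v,\omega}|\le1$ always. Append to $\Psi$ the standard embedding $\mathbb S^2\times W\to\mathbb R^{d+3}$, multiplied by $\delta'>0$. The result is an embedding, whose image $\mathcal M$ is independent of $\omega$.

Before appending, the margin is bounded away from zero on the compact set of triples $(y,w,\omega)$ with $\mathrm{dist}(\pi(y),v_T)\ge1/2$. For small $\delta'$ these points remain steep. Hence
$$\text{every flat point satisfies }\pi_{v_T}(y)>0. \tag{4.1}$$

Let $f_\omega$ be $\hat f_\omega$ plus the coordinate that holds $H$. Its restriction to $\mathcal M$ is $\phi_\omega$. For an absolute constant $C_1$, its gradient is $C_1\sqrt K$-Lipschitz and has norm at most $C_1\sqrt K$ on $\mathcal M$. Choose $x_0$ with $y_3=-1$. Since $|\phi_\omega-H|\le2T+1$, the initial gap is at most $4T+3\le7T$. The ambient dimension is at most $C(dK+T\log(dK))$.

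**The number of queries.** Draw the pairs $(s^t,a^t)$ independently from $\mathcal P$. By averaging, it suffices to consider a deterministic algorithm. Treat its output as one last query.

Divide the run into phases $t=0,\dots,T-1$. At the start of phase $t$, reveal all pairs with index below $t$, and hence $v_t$. The phase ends as soon as a query $(y,w)$ has $\pi_{v_{t+1}}(y)>0$. That query is passed, unanswered, to the next phase.

A query that does not end phase $t$ has $F_\omega(\pi(y))=\mathrm{dist}(\pi(y),v_t)+T-t$, and $\lambda_{v_j}(\pi(y))=0$ for $j>t$. Its answer is therefore a known affine function of $a^t$. Moreover, every query has $\pi_v(y)>0$ for at most one child $v$ of $v_t$. So a query amounts to one guess of $J(s^t)$ and, if the guess is wrong, one linear measurement of $a^t$.

Condition on the revealed pairs, and simulate the phase as though all guesses were wrong. For each $i\le q$, Lemma 4.4 shows that the $i$-th simulated guess is correct with probability at most $3/B$. The simulation agrees with the actual run up to the first correct guess. Thus the phase ends within its first $q$ queries with probability at most $3q/B\le1/20$.

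By Markov's inequality, with probability at least $0.9$ at most $T/2$ phases end this early. By (4.1), a flat output ends all remaining phases. An algorithm making fewer than $qT/2$ evaluations therefore succeeds with probability at most $0.1$.

**Scaling.** For a small absolute constant $c_1$, take $K=\lfloor c_1\kappa\rfloor$ and $T=\lfloor c_1S/\sqrt\kappa\rfloor$. Both are positive when the constant $C$ of the theorem is large. Put $\alpha=\epsilon/\gamma$ and $\ell=C_1\alpha\sqrt K/L$. Replace $\mathcal M$ by $\ell\mathcal M$ and $f_\omega$ by $\alpha\ell f_\omega(\cdot/\ell)$.

Flat points now correspond to $\epsilon$-stationary points, and the gradient is $L$-Lipschitz. For small $c_1$, the gradient norm, the gap and the dimension satisfy
$$C_1\alpha\sqrt K\le G,\qquad7T\alpha\ell\le\Delta,\qquad C(dK+T\log(dK))\le n .$$
The last inequality uses $S\le\sqrt\kappa\,n/\log n$. Pad with zero coordinates to reach dimension $n$. Finally, $qT/2>c\,d\sqrt\kappa\,S$. ∎

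**Remark 4.1.** Fix $L,G,\Delta$ and $d\ge C$, and leave $n$ unrestricted. For all small $\epsilon$, the two theorems give the complexity $\Theta(dGL\Delta/\epsilon^3)$. If instead $n\le dG^2/\epsilon^2$, they give $\Theta(\sqrt{nd}\,L\Delta/\epsilon^2)$ in the range of Theorem 4.1, once $S\ge\sqrt\kappa\log(2G^2/(\kappa\epsilon^2))$.

**Remark 4.2.** Suppose the oracle also returns $\mathrm{grad}f$. The differential of $\pi_v$ vanishes wherever $\pi_v$ does, so a query that does not end phase $t$ gives at most $d+1$ linear measurements of $a^t$. The same proof, with $\lfloor q/(d+1)\rfloor$ in place of $q$, shows that $\Omega(\sqrt\kappa\,S)$ calls are needed. With unrestricted ambient dimension and curvature, Riemannian gradients therefore cost $\Omega(GL\Delta/\epsilon^3)$ calls, whereas $O(L\Delta/\epsilon^2)$ Euclidean gradients suffice.

## 5 Conclusions

A small intrinsic dimension reduces the cost of zeroth-order optimization even when nothing is known about curvature. The dimension factor falls from $n$ to $\min\{\sqrt{nd},dG/\epsilon\}$, and in general no further.

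Our lower bound concerns queries on the manifold, dimensions $d$ above an absolute constant, and the stated ranges of $\kappa$ and $S$. We do not claim optimality outside this setting or for the stochastic bound in Corollary 3.1. We have not optimized the constants or tested the method numerically.

## Appendix A. Proof of Lemma 4.2

We use a random convolutional code, following [Sch96]. Identify a vertex of depth $t$ with $(v_1,\dots,v_t)\in(\mathbb F_2^k)^t$. Give it the symbol $\sum_iM_{t-i}v_i$, where the $M_j$ are independent uniform binary $(2k+6)\times k$ matrices.

Suppose two paths differ by $(w_1,\dots,w_l)$ with $w_1\ne0$. Their $l$ symbol differences are independent and uniform, because the $j$-th contains the fresh term $M_{j-1}w_1$. At least half of them vanish with probability at most $2^l2^{-(k+3)l}$. There are at most $2^{kl}$ difference sequences of length $l$. The total failure probability is thus at most $\sum_{l\ge1}4^{-l}<1$.

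It remains to replace symbols by vectors. By Hoeffding's inequality, at most a fraction $e^{-r/8}$ of $\{\pm r^{-1/2}\}^r$ lies at distance less than $1$ from any one of its points. Greedy selection gives at least $e^{r/8}\ge2^{2k+6}$ points at pairwise distance at least $1$. Assign one to each symbol. ∎

## Appendix B. Proof of Lemma 4.4

**The distribution.** Let $\xi\sim\mathcal N(0,\varsigma^2I_m)$ with $\varsigma^2=10^{-4}/r$, and let $\varphi$ be its density. Put $\psi_s=\mathrm{dist}(\cdot,\mathbb R^m\setminus A_s)$, a $1$-Lipschitz function with values in $[0,1]$. Give $(s,a)$, for $s\ne o$, the density
$$Z^{-1}\varphi(a-b(s))\,\psi_s(a-b(s)),\qquad Z=\sum_{s\ne o}\mathbb E\psi_s(\xi).$$

The set $A_s/2$ is an intersection of $2K$ symmetric convex sets. By Markov's inequality, each contains $\xi$ with probability at least $1/2$. The Gaussian correlation inequality [Roy14] states that $\Pr(\xi\in A\cap A')\ge\Pr(\xi\in A)\Pr(\xi\in A')$ for closed convex sets $A,A'$ symmetric about the origin. Hence $\Pr(\xi\in A_s/2)\ge4^{-K}$.

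The convex set $A_s$ contains the ball of radius $1/50$, so $\psi_s\ge1/100$ on $A_s/2$. For $k\ge4$ it follows that
$$Z\ge(2^{kK}-1)4^{-K}/100\ge2^{kK/2}/200 .$$

**The observations.** We may assume that the procedure is deterministic and, by Gram–Schmidt, that it makes exactly $q$ measurements in orthonormal directions. Let $\beta\in\mathbb R^q$ be the answers, so that $\|\beta\|\le\|a\|\le2\sqrt K$. Let $U=U(\beta)$ be the matrix whose rows are these directions.

Consider first the unweighted law $a=b(s)+\xi$. Conditioning on one answer at a time shows that $\beta$ has density
$$(2\pi\varsigma^2)^{-q/2}\exp\big(-\|\beta-Ub(s)\|^2/(2\varsigma^2)\big).$$
It also shows that, given $\beta$, the component of $\xi$ in $\ker U$ is a centered Gaussian with covariance $\varsigma^2(I-U^\top U)$. Under $\mathcal P$, the pair $(s,\beta)$ therefore has density $Z^{-1}(2\pi\varsigma^2)^{-q/2}w_s(\beta,U(\beta))$, where
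$$w_s(\beta,U)=e^{-\|\beta-Ub(s)\|^2/(2\varsigma^2)}\ \mathbb E\,\psi_s\big(U^\top(\beta-Ub(s))+(I-U^\top U)\xi\big).$$
The functions $w_s$ do not depend on the procedure. On $\mathcal D=\{\|\beta\|\le2\sqrt K,\ \|U\|_{\rm op}\le1\}$, they take values in $[0,1]$ and are $C\sqrt m$-Lipschitz.

**The map $J$.** Choose the values $J(s)$ independently and uniformly. For fixed $j$ and $(\beta,U)$, the inequality $e^w-1\le2w$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\sum_{J(s)=j}w_s\Big)\le\exp\Big(\frac2B\sum_sw_s\Big).$$
So $\sum_{J(s)=j}w_s$ exceeds $\frac2B\sum_sw_s+t$ with probability at most $e^{-t}$.

The set $\mathcal D$ has a net of size $e^{Cm^3}$ that approximates every $w_s$ to within $2^{-m}$, and there are at most $2^m$ leaves. A union bound over the net and over $j$ yields a fixed $J$ such that
$$\sum_{J(s)=j}w_s\le\frac2B\sum_sw_s+Cm^3\qquad\text{on }\mathcal D,\text{ for every }j .$$

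Apply this with $j$ equal to the output of the procedure, and integrate over $\|\beta\|\le2\sqrt K$. That ball has volume at most $(8\pi eK/q)^{q/2}$. The success probability is thus at most
$$\frac2B+\frac{Cm^3}{Z}\Big(\frac{4\cdot10^4\,e\,m}{q}\Big)^{q/2}.$$
Since $kK\ge m/90$, the last factor is at most $2^{kK/4}$ when $c_0$ is small. The second term is then at most $Cm^32^{-m/360}$, which is below $1/B$ when $d$ is large. ∎

## Appendix C. Proof of Lemma 4.5

We use the dimension-free Whitney extension theorem [Wel73, LG09]. Let $Q\subset\mathbb R^N$, and suppose that $\hat f:Q\to\mathbb R$ and $Y:Q\to\mathbb R^N$ satisfy
$$\|Y(x)-Y(x')\|\le\Lambda\|x-x'\|,\qquad|\hat f(x')-\hat f(x)-\langle Y(x),x'-x\rangle|\le\Lambda\|x-x'\|^2 \tag{C.1}$$
for all $x,x'\in Q$. Then $\hat f$ extends to $\mathbb R^N$ with a $C\Lambda$-Lipschitz gradient that equals $Y$ on $Q$. The constant $C$ is absolute.

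**The map $p$.** Label $\mathcal T$ by Lemma 4.2 in dimension $45\log_2B$. Place the labels of different depths in orthogonal blocks, and call the resulting vectors $\bar b_v$. In a further block $\mathbb R^{3B}$, let $u_v$ be the basis vector indexed by the child number of $v$ and its depth modulo $3$. Set $\bar b_{\rm root}=u_{\rm root}=0$, and let $e_0$ be one more orthogonal unit vector. For $v$ of depth $t$ define
$$p(v)=te_0+\sum_{i=1}^t\bar b_{v|i}+u_v,$$
and extend affinely. The edge vectors $E_v=e_0+\bar b_v+u_v-u_{v^-}$ have norms in $[1,2]$.

We claim that points $x,x'\in\mathcal T$ at distance $\varrho$ satisfy
$$\|p(x)-p(x')\|^2\ge\min\{\varrho,\varrho^2\}/12. \tag{C.2}$$
Let $\alpha\le\beta$ be their distances from the last common point of their paths from the root, so that $\varrho=\alpha+\beta$.

- If $\alpha\le\varrho/3$, their $e_0$-coordinates differ by at least $\varrho/3$.
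- If $\varrho/3<\alpha\le1$, the first block after the split contributes at least $3\alpha^2/4$, because sibling labels have inner product at most $1/2$.
- If $\alpha>\max\{\varrho/3,1\}$, the differing labels contribute at least $\lfloor\alpha\rfloor/2\ge\alpha/4$.

This proves (C.2). In particular, $p$ is injective.

Let $Q=p(\mathcal T)\times[-T,T]\times\{\|z\|\le1\}$. By (C.2), two points of $Q$ at Euclidean distance $t$ are joined in $Q$ by a polygonal path of length at most $C\max\{t,t^2\}$.

**The gradient.** Put $A(v)=e_0$ for vertices off the path $v_0,\dots,v_T$. On the path put
$$A(v_t)=e_0-2(\bar b_{v_t}+u_{v_{t+1}}),$$
omitting the last term when $t=T$. At both ends of an edge $v^-v$, the product $\langle A,E_v\rangle$ equals $-1$ if $v$ is on the path and $+1$ otherwise. This is the slope of $F_\omega$, and it remains so when $A$ is extended affinely along edges.

Write $a^*(x)=\sum_v\lambda_v(x)a_v^*$. Let $\dot a^*$ be its derivative along an edge from $v^-$ to $v$, which vanishes near the vertices. Define $\hat f_\omega$ on $Q$ by the formula in the lemma. Over the edge $v^-v$ set
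$$Y=\Big(\frac\tau TA(x)+\langle\dot a^*(x),z\rangle\frac{E_v}{\|E_v\|^2},\ \ \frac{F_\omega(x)}T,\ \ a^*(x)\Big).$$
This field is continuous on $Q$ and bounded by $C\sqrt K$. Along any polygonal path in $Q$ it changes at rate at most $C\sqrt K$, and its line integral is the increment of $\hat f_\omega$.

For two points at distance $t\le1$, integrating along a path of length at most $Ct$ gives (C.1) with $\Lambda=C\sqrt K$. For $t\ge1$, (C.1) follows from the bound on $\|Y\|$ and a path of length at most $Ct^2$. The extension theorem completes the proof. ∎

## References

[BAC19] N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.* 39, 2019.

[CDHS20] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[HMR18] F. Hanzely, K. Mishchenko and P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.

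[HPWJ24] C. He, Z. Pan, X. Wang and B. Jiang. Riemannian accelerated zeroth-order algorithm: Improved robustness and lower query complexity. arXiv:2405.05713.

[HR21] M. Hough and L. Roberts. Model-based derivative-free methods for convex-constrained optimization. arXiv:2111.05443.

[HW01] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *J. Mach. Learn. Res.* 1, 2001.

[LBM20] J. Li, K. Balasubramanian and S. Ma. Stochastic zeroth-order Riemannian derivative estimation and optimization. arXiv:2003.11238.

[LBM23] J. Li, K. Balasubramanian and S. Ma. Zeroth-order Riemannian averaging stochastic approximation algorithms. arXiv:2309.14506.

[LG09] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.* 19, 2009.

[MC13] E. Moroshko and K. Crammer. A last-step regression algorithm for non-stationary online learning. arXiv:1303.3754.

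[MH26] S. Ma and H. Huang. Riemannian zeroth-order gradient estimation with structure-preserving metrics for geodesically incomplete manifolds. arXiv:2601.08039.

[PTJ26] Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

[Roy14] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

[Sch96] L. J. Schulman. Coding for interactive communication. *IEEE Trans. Inform. Theory* 42, 1996.

[SSS25] E. Sahinoglu, Y. Sun and S. Shahrampour. Finite-time analysis of stochastic nonconvex nonsmooth optimization on the Riemannian manifolds. arXiv:2510.21468.

[TMG26] T. Taminiau, E. Massart and G. N. Grapiglia. Riemannian optimization with finite-difference gradient approximations. arXiv:2601.08751.

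[Vav93] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.

[Wel73] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 1973.

[XY26] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
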